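\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathfrak{M}}

\title{Ex Ante and Interim Equilibria of Risk-Revising Players:\\ A Short Proof under Dual Attainment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Liu's correspondence between ex ante and interim equilibria in finite games played by risk-revising players. An interim equilibrium for the revision that it induces is an ex ante equilibrium, and the converse holds under Liu's complementarity and positivity conditions. Both directions follow from one inequality with a two-line proof, which uses neither the decomposition theorem for risk measures nor law invariance. We make two conditions explicit: one dual variable attains the revised risks of all types of a player, and interim deviations may be mixed. Counterexamples show that the correspondence is false if either is omitted. Attainment holds for average value-at-risk, and whenever the decomposition used in the original proof is valid.
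\end{abstract}

\noindent\textbf{Keywords:} Risk-revising players $\cdot$ Bayesian Nash equilibrium $\cdot$ Coherent risk measures $\cdot$ Rectangularity

\section{Introduction}
\label{sec:intro}

A player in a game with incomplete information can choose a plan before learning her type, or choose an action afterwards. For risk-neutral players with a fully supported common prior, the two timings give the same equilibria \cite{harsanyi}. For players who use coherent risk measures \cite{artzner}, they need not, because information can reverse the ranking of two plans. Liu \cite{liu} addresses this by letting each player revise her risk preference at the interim stage, using the extended conditional risk functionals of Pflug and Pichler \cite{pflug}.

The main result of \cite{liu} has two directions. A profile that is an interim equilibrium for its own revision is an ex ante equilibrium (Theorem~3 there). The converse holds if revisions satisfy a complementarity property and give every type positive weight (Theorem~4 there). The two directions are proved by separate computations. Each relies on the decomposition theorem of \cite{pflug}, which expresses a law-invariant risk measure as a supremum, over all revisions, of weighted interim risks. We know of no other proof.

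In this work, we derive both directions from one inequality. The ex ante cost of leaving a profile is at least the weighted average of the interim costs, measured with the revision of the profile being left. Applied at the equilibrium, this gives the first direction. Applied at the deviation, it gives the second. Its proof needs only the definitions and the tower rule, so no optimization over revisions and no law invariance are involved.

The statement needs care, since Theorems~3 and~4 of \cite{liu} are false in their broadest reading. First, we require that a single dual variable attain the essential supremum defining the revised risk. The text of \cite{liu} speaks of such a variable, but does not list its existence among the hypotheses of the theorems. Without it, both directions fail, as does the decomposition in the form quoted there. Second, interim equilibrium must be tested against mixed actions, whereas Definition~6 of \cite{liu} displays only pure ones. With the pure test, the first direction excludes only pure ex ante deviations, and we prove that version too. Nothing established by the original argument is lost, because the decomposition it uses implies attainment.

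Several ingredients are borrowed. Splitting a density into marginal and conditional factors underlies \cite{pflug}. The weighted average of interim risks and the one-type deviation both appear in \cite{liu}. Hau et al.\ \cite{hau} give a simple proof of the decomposition for average value-at-risk (AV@R) on finite spaces, and refute a decomposition proposed for entropic value-at-risk. Attainment turns out to be a fixed-marginal version of the rectangularity of Epstein and Schneider \cite{epstein}. Games with multiple priors are studied by Kajii and Ui \cite{kajii}, and under rectangularity by Pahlke \cite{pahlke}. Tao and Xu \cite{tao} obtain an equivalence between the two stages in a different model, where the ex ante criterion is built from the interim ones.

Section~\ref{sec:model} sets up the game, and Section~\ref{sec:analysis} contains the whole proof. The later sections are not needed for it. Section~\ref{sec:effects} examines the assumptions, Section~\ref{sec:examples} gives the two counterexamples, and Section~\ref{sec:conclusion} concludes.

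\section{Game model}
\label{sec:model}

\subsection{Risk-averse game with incomplete information}

There are finitely many players. Player $i$ has nonempty finite sets $T_i$ of types and $A_i$ of actions. Put $T:=\prod_i T_i$ and $A:=\prod_i A_i$. The type profile is drawn from a fully supported prior $P$ on $T$. We write $\E$ for expectation under $P$, and $\E(\cdot|t_i)$ for conditional expectation given the type of player $i$. Functions of $t_i$ are also regarded as functions on $T$.

A strategy of player $i$ is a map $\beta_i:T_i\to\Delta(A_i)$, and $\Sigma_i$ is the set of these maps. Given her loss function $l^i:T\times A\to\mathbb{R}$, a profile $\beta$ produces the random loss
\[
 L^i_\beta(t):=\sum_{a\in A}l^i(t,a)\prod_j\beta_j(a_j|t_j).
\]
She evaluates it with a coherent risk measure $\rho^i:\mathbb{R}^T\to\mathbb{R}$, that is, a monotone, convex, positively homogeneous functional with $\rho^i(L+c)=\rho^i(L)+c$ for constants $c$. Such a functional has the dual representation \cite{artzner}
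\begin{equation}
\label{eq:dual}
 \rho^i(L)=\max_{Z\in\M^i}\E(LZ),
\end{equation}
where $\M^i$ is the nonempty compact convex set
\[
 \M^i:=\{Z\geq0:\ \E(Z)=1,\ \E(XZ)\leq\rho^i(X)\text{ for all }X\in\mathbb{R}^T\}.
\]

\subsection{Equilibria played by risk-revising players}

\paragraph{Ex ante equilibria.}
Before types are observed, player $i$ compares entire strategies using $\rho^i$.

\begin{definition}[Risk-averse Nash equilibrium (RANE)]
A profile $\beta^*$ is a RANE if, for all $i$ and $\beta_i\in\Sigma_i$,
\begin{equation}
\label{eq:rane}
 \rho^i(L^i_{\beta^*})\leq\rho^i\big(L^i_{(\beta_i,\beta^*_{-i})}\big).
\end{equation}
\end{definition}

\paragraph{Interim equilibria.}
For each $i$ and $\beta$, fix any maximizer $\bar Z^i_\beta$ in \eqref{eq:dual} for the loss $L^i_\beta$. Define
\[
 Z^i_\beta(t_i):=\E(\bar Z^i_\beta|t_i),\qquad
 \M^i_\beta:=\{Y\geq0:\ \E(Y|t_i)=1\text{ for all }t_i,\ Z^i_\beta Y\in\M^i\}.
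\]
Let $\bar Y^i_\beta$ equal $\bar Z^i_\beta/Z^i_\beta$ where $Z^i_\beta>0$, and $1$ elsewhere. Since $\bar Z^i_\beta$ vanishes wherever $Z^i_\beta$ does,
\begin{equation}
\label{eq:factor}
 \bar Z^i_\beta=Z^i_\beta\bar Y^i_\beta
 \qquad\text{and}\qquad
 \bar Y^i_\beta\in\M^i_\beta .
\end{equation}
In particular, the compact set $\M^i_\beta$ is nonempty.

\begin{definition}[Revised risk]
Under the revision induced by $\beta$, type $t_i$ assigns to a loss $L$ the risk
\begin{equation}
\label{eq:revised}
 \rho^i_\beta(L|t_i):=\max_{Y\in\M^i_\beta}\E(LY|t_i).
\end{equation}
\end{definition}

This value depends on $L$ only through $L(t_i,\cdot)$. We call this property \emph{locality}.

\begin{assumption}[Attainment]
\label{ass:attain}
For all $i$, $\beta$ and $L$, a single $Y\in\M^i_\beta$ attains \eqref{eq:revised} for every $t_i\in T_i$.
\end{assumption}

\begin{definition}[Risk-revised Bayesian Nash equilibrium (RRBNE)]
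A profile $\beta^*$ is an RRBNE if, for all $i$, $t_i\in T_i$ and $\beta_i\in\Sigma_i$,
\begin{equation}
\label{eq:rrbne}
 \rho^i_{\beta^*}(L^i_{\beta^*}|t_i)\leq
 \rho^i_{\beta^*}\big(L^i_{(\beta_i,\beta^*_{-i})}\big|t_i\big).
\end{equation}
\end{definition}

\paragraph{Connection to the original definitions.}
The functional \eqref{eq:revised} is written $\rho^i_{Z^i_\beta(t_i)}(L|t_i)$ in \cite{liu}. On a finite space, the essential supremum in Definition~5 of that paper is a maximum taken type by type. We read the expectation inside it as conditional, as the AV@R formula in Section~5 of that paper requires. Assumption~\ref{ass:attain} says that the optimal dual variable mentioned after that definition exists.

Our RRBNE always refers to the revision induced by the profile itself, which is the $Z_{\tau,\beta^*}$-revised equilibrium in Theorems~3 and~4 of \cite{liu}. Definition~6 there displays \eqref{eq:rrbne} for pure deviations only, although the preceding text describes the interim problem as a variant of minimization over $\Sigma_i$.

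\section{Equilibrium analysis}
\label{sec:analysis}

Each argument concerns one player $i$, so we drop the superscript $i$ in proofs.

\begin{lemma}
\label{lem:compare}
Under Assumption~\ref{ass:attain}, for every player $i$, profile $\beta$ and loss $L$,
\begin{equation}
\label{eq:compare}
 \rho^i(L)-\rho^i(L^i_\beta)\ \geq\
 \E\Big[Z^i_\beta\,\big(\rho^i_\beta(L|t_i)-\rho^i_\beta(L^i_\beta|t_i)\big)\Big].
\end{equation}
\end{lemma}

\begin{proof}
Let $Y\in\M_\beta$ attain \eqref{eq:revised} for $L$ at every type. By $Z_\beta Y\in\M$, \eqref{eq:factor} and the tower rule,
\begin{align*}
 \rho(L)&\geq\E(LZ_\beta Y)=\E\big[Z_\beta\,\rho_\beta(L|t_i)\big],\\
 \rho(L_\beta)&=\E(L_\beta Z_\beta\bar Y_\beta)\leq\E\big[Z_\beta\,\rho_\beta(L_\beta|t_i)\big].
\end{align*}
Subtract the second line from the first.
\end{proof}

Applying the lemma at the equilibrium gives the direction in Theorem~3 of \cite{liu}.

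\begin{theorem}
\label{thm:forward}
Under Assumption~\ref{ass:attain}, every RRBNE is a RANE. Likewise, if \eqref{eq:rrbne} holds for all types and all pure $\beta_i$, then \eqref{eq:rane} holds for all pure $\beta_i$.
\end{theorem}

\begin{proof}
Take $\beta=\beta^*$ and $L=L_{(\beta_i,\beta^*_{-i})}$ in \eqref{eq:compare}. The right-hand side is nonnegative by \eqref{eq:rrbne}.
\end{proof}

The converse uses Definition~8 of \cite{liu}, which we state type by type, as it is applied there.

\begin{definition}[Risk-preference revision complementarity (RPRC)]
Player $i$ satisfies RPRC if, for all profiles $\beta,\gamma$ and all $t_i\in T_i$,
\[
 \rho^i_\beta(L^i_\gamma|t_i)<\rho^i_\beta(L^i_\beta|t_i)
 \quad\Longrightarrow\quad
 \rho^i_\gamma(L^i_\gamma|t_i)<\rho^i_\gamma(L^i_\beta|t_i).
\]
\end{definition}

Applying the lemma at the deviation gives the direction in Theorem~4 of \cite{liu}.

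\begin{theorem}
\label{thm:converse}
Let Assumption~\ref{ass:attain} hold, let every player satisfy RPRC, and let $Z^i_\beta(t_i)>0$ for all $i$, $\beta$ and $t_i$. Then every RANE is an RRBNE.
\end{theorem}

\begin{proof}
Suppose that $\beta^*$ violates \eqref{eq:rrbne} for some $i$, $s\in T_i$ and $\beta_i$. Obtain $\gamma$ from $\beta^*$ by changing only the mixed action of type $s$, to $\beta_i(s)$. Locality gives $\rho_{\beta^*}(L_\gamma|s)<\rho_{\beta^*}(L_{\beta^*}|s)$, so RPRC gives $\rho_\gamma(L_\gamma|s)<\rho_\gamma(L_{\beta^*}|s)$. Take $\beta=\gamma$ and $L=L_{\beta^*}$ in \eqref{eq:compare}. The other types contribute zero by locality, so
\[
 \rho(L_{\beta^*})-\rho(L_\gamma)\geq
 P(t_i=s)\,Z_\gamma(s)\big(\rho_\gamma(L_{\beta^*}|s)-\rho_\gamma(L_\gamma|s)\big)>0 .
\]
Hence $\beta^*$ is not a RANE.
\end{proof}

The conclusion excludes all mixed interim deviations, and in particular the pure ones considered in \cite{liu}.

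\section{Effects of the assumptions}
\label{sec:effects}

\subsection{Attainment and rectangularity}

Call $\mathfrak{K}\subset\mathbb{R}^T$ \emph{rectangular} for player $i$ if, for every family $(Y_s)_{s\in T_i}$ in $\mathfrak{K}$, the pasted function $t\mapsto Y_{t_i}(t)$ belongs to $\mathfrak{K}$. This gives a direct way to check Assumption~\ref{ass:attain}.

\begin{proposition}
\label{prop:rect}
For fixed $i$ and $\beta$, the following are equivalent:
\begin{enumerate}
\item[(i)] for every $L$, a single $Y\in\M^i_\beta$ attains \eqref{eq:revised} at all types;
\item[(ii)] $\E[Z^i_\beta\,\rho^i_\beta(L|t_i)]\leq\rho^i(L)$ for every $L$;
\item[(iii)] $\M^i_\beta$ is rectangular.
\end{enumerate}
All three hold if $\rho^i=\text{\rm AV@R}_\alpha$ with $\alpha\in[0,1]$.
\end{proposition}

\begin{proof}
The first displayed line in the proof of Lemma~\ref{lem:compare} shows that (i) implies (ii). Assume (ii), and let $Y$ be pasted from members of $\M_\beta$. Then $Y\geq0$, $\E(Y|t_i)=1$, and $\E(LY|t_i)\leq\rho_\beta(L|t_i)$ for every $L$. By (ii), $\E(LZ_\beta Y)\leq\rho(L)$ for every $L$, so $Y\in\M_\beta$. This proves (iii). Given (iii), pasting one maximizer for each type proves (i).

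The dual set of $\text{AV@R}_\alpha$ is $\{Z\geq0:\E(Z)=1,\ (1-\alpha)Z\leq1\}$ \cite{follmer}. Thus $\M_\beta$ is described by $Y\geq0$, $\E(Y|t_i)=1$ and $(1-\alpha)Z_\beta Y\leq1$. Pasting preserves these constraints.
\end{proof}

The decomposition quoted in Lemma~4 of \cite{liu} asserts that $\rho^i(L)$ is the supremum of the left-hand side of (ii) over all admissible revisions. It therefore contains (ii). Consequently, Assumption~\ref{ass:attain} holds in every game to which the original proofs apply.

When attainment fails, the correspondence can be restored by changing the revision.

\begin{corollary}
\label{cor:general}
Let the $\rho^i$ be arbitrary coherent risk measures. In \eqref{eq:revised}, replace each $\M^i_\beta$ by a compact rectangular subset containing $\bar Y^i_\beta$, for example $\{\bar Y^i_\beta\}$. If RRBNE and RPRC refer to the resulting functionals, then Theorems~\ref{thm:forward} and~\ref{thm:converse} hold without Assumption~\ref{ass:attain}.
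\end{corollary}

\begin{proof}
Pasting maximizers gives attainment within the subset. Locality and \eqref{eq:factor} remain valid, so the proofs in Section~\ref{sec:analysis} apply unchanged.
\end{proof}

\subsection{Complementarity and the choice of dual variable}

RPRC can be dropped if the ex ante maximizer is unique or may be chosen. The idea of retaining a prior that supports the ex ante optimum is due to Hanany and Klibanoff \cite{hanany}; see also Section~4.1 of \cite{liu}.

\begin{proposition}
\label{prop:saddle}
Let $\beta^*$ be a RANE. Each player $i$ has a maximizer $\bar Z^i_{\beta^*}$ with the following property: if the resulting set $\M^i_{\beta^*}$ is rectangular, then \eqref{eq:rrbne} holds for all $\beta_i$ at every type with $Z^i_{\beta^*}(t_i)>0$.
\end{proposition}

\begin{proof}
The function $f(\beta_i,Z):=\E(L_{(\beta_i,\beta^*_{-i})}Z)$ is affine in each argument, and $\Sigma_i$ and $\M$ are compact convex subsets of Euclidean spaces. The minimax theorem \cite{sion} gives $\max_Z\min_{\beta_i}f=\min_{\beta_i}\max_Z f$, which equals $\rho(L_{\beta^*})$. Hence some $\bar Z\in\M$ satisfies $f(\beta_i,\bar Z)\geq\rho(L_{\beta^*})$ for all $\beta_i$. Taking $\beta_i=\beta^*_i$ shows that $\bar Z$ is a maximizer for $L_{\beta^*}$, and we choose it.

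Let $\gamma$ differ from $\beta^*$ only at type $s\in T_i$. By \eqref{eq:factor} and Proposition~\ref{prop:rect}(ii),
\[
 \E\big[Z_{\beta^*}\rho_{\beta^*}(L_\gamma|t_i)\big]
 \geq\E(L_\gamma\bar Z)\geq\rho(L_{\beta^*})
 \geq\E\big[Z_{\beta^*}\rho_{\beta^*}(L_{\beta^*}|t_i)\big].
\]
By locality, the outer expressions differ only in the term for $s$. This gives \eqref{eq:rrbne} at $s$ when $Z_{\beta^*}(s)>0$.
\end{proof}

Thus, under Assumption~\ref{ass:attain}, a profile whose maximizers are unique and give every type positive weight is a RANE if and only if it is an RRBNE.

\section{Numerical examples}
\label{sec:examples}

Both examples have two players and a uniform prior. Player~2 is risk-neutral and has types $G$ and $H$, a single action, and zero loss. Player~1 has actions $S$ and $D$.

\paragraph{Mixed deviations are needed.}
Give player~1 a single type and the risk measure $\text{AV@R}_{1/3}$, which here equals $\frac34\max L+\frac14\min L$. With one type, her revised risk is her ex ante risk. Assumption~\ref{ass:attain} holds by Proposition~\ref{prop:rect}.

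Let her losses against $(G,H)$ be $(1,0)$ for $S$ and $(0,1)$ for $D$. Both actions have risk $3/4$, so $S$ satisfies \eqref{eq:rrbne} for all pure deviations. The equal mixture has risk $1/2$, so $S$ is not a RANE. Theorem~3 of \cite{liu} therefore fails if only pure interim deviations are tested. The cause is the familiar gain from hedging under uncertainty aversion \cite{schmeidler}.

\paragraph{Attainment is needed.}
Now give player~1 the types $G$ and $H$, and order $T$ as $(GG,GH,HG,HH)$, with her type first. Let $Q$ be the convex hull of the permutations of $\frac1{10}(4,3,2,1)$, and set
\[
 \rho^1(L):=\max_{q\in Q}q\cdot L
 =\tfrac1{10}\big(4L_{(1)}+3L_{(2)}+2L_{(3)}+L_{(4)}\big),
\]
where $L_{(1)}\geq\dots\geq L_{(4)}$ are the ordered values of $L$. This risk measure is coherent and law-invariant, and $\M^1=4Q$.

Type $G$ has losses $(7,7)$ from $S$ and $(10,0)$ from $D$. Type $H$ has losses $(11,-1)$ from either action. If type $G$ plays $D$ with probability $p$, then
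\[
 L^1_\beta=(7+3p,\ 7-7p,\ 11,\ -1),\qquad \rho^1(L^1_\beta)=7.8-p/2 .
\]
The RANE are exactly the profiles with $p=1$.

For every $p$, the loss is strictly largest at $HG$ and strictly smallest at $HH$. Every maximizing $q$ therefore gives these states the weights $0.4$ and $0.1$, so $Z^1_\beta\equiv1$ for all $\beta$. Also $Z^2_\beta\equiv1$. The weights are positive, and RPRC holds because the revisions do not depend on $\beta$.

The set $\M^1_\beta$ consists of the vectors $4q$ with $q\in Q$ and $q(GG)+q(GH)=1/2$. No coordinate of $q$ exceeds $0.4$, so a type can put conditional probability at most $0.8$ on her larger loss. Type $G$ reaches this bound with $q=\frac1{10}(4,1,3,2)$, and type $H$ with $q=\frac1{10}(3,2,4,1)$. Hence
\[
 \rho^1_\beta(L^1_\beta|G)=0.8(7+3p)+0.2(7-7p)=7+p,\qquad
 \rho^1_\beta(L^1_\beta|H)=8.6 .
\]
The RRBNE are exactly the profiles with $p=0$, whether pure or mixed deviations are tested. The two equilibrium sets are nonempty and disjoint, so both theorems fail without Assumption~\ref{ass:attain}.

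At $p=1$, the weighted average of the interim risks is $8.3$, while the ex ante risk is $7.3$. So the decomposition quoted in Lemma~4 of \cite{liu}, with the functional \eqref{eq:revised}, does not hold for all law-invariant coherent risk measures. The example does not affect the AV@R decomposition. Nor does it concern the revision of a mixture of AV@R measures level by level, as in \cite{moghimi}, which gives a different functional.

\section{Concluding remarks}
\label{sec:conclusion}

With attained revised risks and mixed deviations, both directions of Liu's correspondence are applications of inequality \eqref{eq:compare}. Complementarity serves only to move the base point of that inequality from the equilibrium to the deviation, and positivity makes the resulting gain strict. The property of the risk measure that the argument needs is rectangularity of its conditional dual sets. AV@R has this property, but law invariance does not imply it.

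\begin{thebibliography}{99}

\bibitem{harsanyi}
J.~C. Harsanyi.
Games with incomplete information played by ``Bayesian'' players, I--III.
\emph{Management Science}, 14:159--182, 320--334, 486--502, 1967--1968.

\bibitem{artzner}
P.~Artzner, F.~Delbaen, J.-M. Eber, and D.~Heath.
Coherent measures of risk.
\emph{Mathematical Finance}, 9(3):203--228, 1999.

\bibitem{liu}
S.~Liu.
Games with incomplete information played by risk-revising players.
arXiv:2603.19738, March 2026.

\bibitem{pflug}
G.~Ch. Pflug and A.~Pichler.
Time-consistent decisions and temporal decomposition of coherent risk functionals.
\emph{Mathematics of Operations Research}, 41(2):682--699, 2016.

\bibitem{hau}
J.~L. Hau, E.~Delage, M.~Ghavamzadeh, and M.~Petrik.
On dynamic programming decompositions of static risk measures in Markov decision processes.
In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2304.12477.

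\bibitem{epstein}
L.~G. Epstein and M.~Schneider.
Recursive multiple-priors.
\emph{Journal of Economic Theory}, 113(1):1--31, 2003.

\bibitem{kajii}
A.~Kajii and T.~Ui.
Incomplete information games with multiple priors.
\emph{Japanese Economic Review}, 56(3):332--351, 2005.

\bibitem{pahlke}
M.~Pahlke.
Dynamic consistency in incomplete information games with multiple priors.
Working Paper 599, Center for Mathematical Economics, Bielefeld University, 2018.

\bibitem{tao}
Y.~Tao and H.~Xu.
Risk-averse Bayesian games with an unknown type distribution: Bayesian learning, equilibrium analysis, and finite-sample guarantees.
arXiv:2609.08274, 2026.

\bibitem{follmer}
H.~F\"ollmer and A.~Schied.
\emph{Stochastic Finance: An Introduction in Discrete Time}.
De Gruyter, third edition, 2011.

\bibitem{hanany}
E.~Hanany and P.~Klibanoff.
Updating preferences with multiple priors.
\emph{Theoretical Economics}, 2(3):261--298, 2007.

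\bibitem{sion}
M.~Sion.
On general minimax theorems.
\emph{Pacific Journal of Mathematics}, 8(1):171--176, 1958.

\bibitem{schmeidler}
D.~Schmeidler.
Subjective probability and expected utility without additivity.
\emph{Econometrica}, 57(3):571--587, 1989.

\bibitem{moghimi}
M.~Moghimi and H.~Ku.
Beyond CVaR: Leveraging static spectral risk measures for enhanced decision-making in distributional reinforcement learning.
In \emph{International Conference on Machine Learning}, 2025. arXiv:2501.02087.

\end{thebibliography}

\end{document}
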